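\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bp}{\beta_{\mathrm{primal}}}
\newcommand{\bd}{\beta_{\mathrm{dual}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mpl}{mp}
\newcommand{\lab}[1]{\qquad\text{\small\itshape(#1)}}

\title{A Short Proof of Double Robustness and Efficiency for\\
Causal Effects in Graphical Models With Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the treatment in a hidden variable causal model is primal fixable, its
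effect on any outcome is identified. Bhattacharya, Nabi, and Shpitser found the
nonparametric efficient influence function of this effect, and showed that the
associated estimator is doubly robust and locally efficient. We give a short
proof of their theorem, for every such graph and for discrete or continuous
covariates, mediators, and outcomes. The estimating function is obtained by
splicing two martingales that have the same starting point. Telescoping either
one gives double robustness. Because the bias is bilinear in two blocks of the
likelihood, double robustness forces it to be a product of two errors, and this
identifies the influence function. No score of an individual variable is
computed. We also recover the efficient influence function under the
conditional independences of the topological factorization.
\end{abstract}

\noindent\textbf{Keywords:} Primal fixability; double robustness; efficient
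influence function; martingales.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In a causal model given by a directed acyclic graph (DAG) with hidden variables,
the effect of a treatment can be identified even though no set of observed
covariates removes confounding. The front-door model \citep{pearl1995} is the
best known case. \citet{tian2002} showed that identification holds whenever no
bidirected path joins the treatment to one of its children, a condition now
called \emph{primal fixability}. \citet{bns2022}, henceforth BNS, developed the
estimation theory for this class. Their main result, stated as their Theorems~8
and~9, gives the efficient influence function of the counterfactual mean in the
nonparametric model. It also shows that the resulting \emph{augmented primal
inverse probability weighted} (augmented primal IPW) estimator is doubly robust
and locally efficient. This is the result we reprove.

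The proof in BNS rests on two weighting lemmas and seven further calculations
with iterated sums. Three are pathwise derivatives, one for each type of factor
in the likelihood. The other four show, in each of two misspecification
scenarios, that some terms vanish and that the rest cancel between consecutive
variables. The front-door case is due to \citet{fulcher2020}. Later work by
\citet{jung2021,jung2024} and \citet{guo2024} accommodates machine learning, the
last two papers by means of sequential regressions and weights whose errors are
tracked stage by stage. \citet{wei2026} gives a stagewise bias formula for a
related estimator on finite state spaces. These analyses also cover separately
fitted regressions, which are outside the scope of the theorem of BNS and of the
present paper.

Our argument runs in the opposite direction to that of BNS. We prove double
robustness first and deduce the influence function from it. The uncentered
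estimating function can be written in two ways,
\[
A=\bp+\sum_{i\in\bL}d_i=\bd-\sum_{i\in\bM}d_i .
\]
Here $\bL$ and $\bM$ index two blocks of conditional densities. The weighted
outcome $\bp$ uses only the first block and $\bd$ only the second, and $d_i$
integrates to zero against the $i$th working density. Each expression is
therefore unbiased when its own block is correct. The bias is then a bilinear
form that vanishes when either argument is correct, so it is of second order,
and the centered $A$ is the influence function. The seven calculations are thus
replaced by a telescoping sum and the expansion of one product. There is no
induction over the variables and no stagewise remainder.

Several ingredients are borrowed. The weighted outcomes, and the expression of
the influence function through their conditional expectations, are Lemmas~4, 5,
and~10 of BNS. They derive that expression after their main theorem and use it
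for computation and projection. We prove these facts afresh in
Lemma~\ref{lem:mart} and start from them. Augmenting a weighted outcome by
conditionally centered terms goes back to \citet{rrz1994}. The link between
double robustness and linearity or convexity is developed by \citet{rrv2000},
\citet{chernozhukov2022}, and \citet{ying2024}, who use it to pass from a known
influence function to robustness. \citet{molina2017} study factorized
likelihoods in which the target depends on a single factor, whereas ours depends
on both blocks. Recognizing an influence function from a second order remainder
is standard \citep{kennedy2022}, and our treatment of the union model follows
\citet{rr2001}. What we add is the use of the displayed identity, and of the
bilinear bias formula it implies, to prove the whole theorem.

Section~\ref{sec:prelim} fixes notation and assumptions.
Section~\ref{sec:main} presents three lemmas and then the two parts of the main
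result, Theorems~\ref{thm:eif} and~\ref{thm:dr}. Section~\ref{sec:bounds}
recovers the formula of Theorem~12 of BNS for models with independence
restrictions, and Section~\ref{sec:conc} concludes. All proofs are in
Appendix~\ref{app:proofs}, and none invokes a result of BNS. Their graphical
results on equality constraints and their nested IPW algorithm are separate
contributions, which we do not treat.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Overview of the Model and the Target Parameter}
\label{sec:prelim}

\subsection{Primal Fixability and the Identifying Functional}

Let $\G$ be the acyclic directed mixed graph (ADMG) obtained by projecting a
hidden variable DAG onto its observed variables $V$. A \emph{district} is a
connected component of the bidirected part of $\G$. The discrete treatment $T$
is \emph{primal fixable} if its district contains none of its children. As in
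BNS, fix a topological order in which $T$ follows its non-descendants and the
outcome $Y$ is last. The \emph{Markov pillow} $\mpl(W)$ of a vertex $W$ consists
of its district and the parents of that district, computed in the subgraph on
$W$ and its predecessors, with $W$ itself removed.

Collect the variables preceding $T$ into one block $V_0=\bC$, and list the
others in order as $V_1=T,V_2,\dots,V_k=Y$. Let $\bL$ be the set of $i\ge1$ such
that $V_i$ is in the district of $T$, and let $\bM=\{1,\dots,k\}\setminus\bL$.
In particular $1\in\bL$. For any density $p$ of $V$, put
\[
f_0=p(\bC),\qquad f_i=p(V_i\mid V_{<i}),\qquad
\ell=\prod_{i\in\bL}f_i,\qquad m=\prod_{i\in\bM}f_i,
\]
so that $p=f_0\,\ell\,m$. A subscript such as $\le i$ or $>i$ restricts a product
or a list of variables to those indices. For a function $g$ of $V$, we write
$g^t$ for $g$ with its argument $T$ set to $t$. Integrals are with respect to
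fixed $\sigma$-finite measures, and an integral over $T$ is a sum. The target is
\begin{equation}
\psi(p)=\int Y f_0\,\ell\,m^t\,dV. \lab{identifying functional}
\label{eq:psi}
\end{equation}

Its causal meaning comes from two results of \citet{tian2002}. First, the
observed margin of the hidden variable DAG satisfies
\begin{equation}
p(V)=\prod_{W\in V}p(W\mid\mpl(W)), \lab{topological factorization}
\label{eq:top}
\end{equation}
so that $f_i=p(V_i\mid\mpl(V_i))$ for $i\ge1$. This is the form in which BNS use
their hypothesis of district factorization. Second, if $T$ is primal fixable,
the density of $V\setminus T$ under the intervention $T=t$ is
$f_0\,m^t\sum_T\ell$, and hence $\E[Y(t)]=\psi(p)$. Section~\ref{sec:main} makes
no other use of the graph.

Throughout, a \emph{law} is a positive density $p$ with
$\int|Y|f_0\,\ell\,m^t\,dV<\infty$. These are the positivity assumption and the
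requirement that the target exist.\footnote{Structural zeros unrelated to $T$
are allowed. The range of $V_i$ may depend on the earlier variables other than
$T$, with no change to the proofs of the results in Section~\ref{sec:main}.}
The nonparametric model $\cM_{\mathrm{np}}$ is the set of all laws.

An influence function in $\cM_{\mathrm{np}}$ depends on how the target is
defined at laws that violate \eqref{eq:top}. Definition \eqref{eq:psi}
conditions on entire histories, and this is the extension to which the formula
of BNS belongs. In the graph $C\to T\to Y$, for instance, their formula has the
weight $1/p(t\mid C)$. Keeping the Markov pillows off the model would give the
functional $\E[Y\mid T=t]$, whose influence function has the weight $1/p(t)$.

\subsection{Conventions From Semiparametric Inference}

Let $\bH$ be the space of square integrable functions with mean zero under $p$.
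A submodel $p_\eps$ passing through $p$ at $\eps=0$ is \emph{regular} if it is
differentiable in quadratic mean there, with score
$S=\partial_\eps\log p_\eps|_{\eps=0}$, its factors are differentiable in
$\eps$, and the usual interchange of derivative and integral is valid. We need
the interchange, together with absolute convergence term by term, only in
display~\eqref{eq:expand}. We verify it for the \emph{bounded tilts}
$p_\eps=(1+\eps S)p$, with $S\in\bH$ bounded. Their scores are dense in $\bH$,
so these submodels already determine the influence function.

The \emph{tangent space} of a model is the closed linear span of the scores of
its regular submodels. A \emph{gradient} of $\psi$ is a function $U\in\bH$ with
$\partial_\eps\psi(p_\eps)|_{\eps=0}=\E[US]$ along each of them. The
\emph{efficient influence function} is the unique gradient in the tangent space.
It is the projection of any gradient onto that space, and its variance is the
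\emph{efficiency bound}. An estimator that is asymptotically linear with this
influence function is regular and attains the bound
\citep[Lemma~25.23]{vaart1998}. We write $\Pn$ for the average over $n$
independent draws from $p$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Average Causal Effects: Splicing Two Martingales}
\label{sec:main}

\subsection{The Primal and Dual Martingales}

The primal and dual weighted outcomes of BNS are
\[
\bp=\I(T=t)\,\frac{\sum_T\ell}{\ell}\,Y,
\qquad
\bd=\frac{m^t}{m}\,Y .
\]
The first involves only $\ell$ and the second only $m$. For $0\le i\le k$ define
\[
a_i=\E[\bp\mid V_{\le i}],\qquad b_i=\E[\bd\mid V_{\le i}].
\]
These martingales end at $a_k=\bp$ and $b_k=\bd$. The next lemma computes them
and shows that they begin at the same place.

\begin{lemma}[Common starting point]\label{lem:mart}
Under any law, $\bp$ and $\bd$ are integrable, and for $i\ge1$,
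\begin{equation}
a_i=\frac{\I(T=t)}{\ell_{\le i}}\int Y\Big(\sum_T\ell\Big)m^t_{>i}\,dV_{>i},
\qquad
b_i=\frac{m^t_{\le i}}{m_{\le i}}\int Y\ell_{>i}\,m^t_{>i}\,dV_{>i}.
\label{eq:ab}
\end{equation}
Moreover $a_0=b_0=\int Y\ell\,m^t\,dV_{>0}$. In particular
$\E[\bp]=\E[\bd]=\psi(p)$.
\end{lemma}

\subsection{The Spliced Estimating Function and Its Bias}

Write $\Delta a_i=a_i-a_{i-1}$ and $\Delta b_i=b_i-b_{i-1}$. From the common
starting point, take the primal step at each index in $\bM$ and the dual step at
each index in $\bL$:
\begin{equation}
A=b_0+\sum_{i\in\bM}\Delta a_i+\sum_{i\in\bL}\Delta b_i.
\lab{spliced estimating function}
\label{eq:A}
\end{equation}
By Lemma~\ref{lem:mart}, $A$ depends on $\ell$ and $m$ but not on $f_0$. Put
$d_i=\Delta b_i-\Delta a_i$. Subtracting from \eqref{eq:A} the telescoping sums
$\bp=b_0+\sum_{i=1}^k\Delta a_i$ and $\bd=b_0+\sum_{i=1}^k\Delta b_i$ gives
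\begin{equation}
A=\bp+\sum_{i\in\bL}d_i=\bd-\sum_{i\in\bM}d_i.
\lab{splicing identity}
\label{eq:splice}
\end{equation}
Since $d_i$ is a martingale difference, it is a function of $V_{\le i}$ with
$\int d_i f_i\,dV_i=0$.

Now let $\tilde p$ be a second law, thought of as a working model, and mark with
a tilde everything computed from it.

\begin{lemma}[Unbiasedness when one block is correct]\label{lem:unbiased}
Let $p$ and $\tilde p$ be laws with $\E_p|\tilde A|<\infty$. If $\tilde f_i=f_i$
for all $i\in\bL$, or for all $i\in\bM$, then $\E_p[\tilde A]=\psi(p)$.
\end{lemma}

For fixed $\tilde A$ and $f_0$, both sides of this equality are bilinear in
$(\ell,m)$. The lemma therefore also determines the bias when neither block is
correct.

\begin{lemma}[Product form of the bias]\label{lem:bias}
Let $p$ and $\tilde p$ be laws. Suppose that each of $f_0\ell m$,
$f_0\tilde\ell m$, $f_0\ell\tilde m$, and $f_0\tilde\ell\tilde m$ is a law under
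which $\tilde A$ is integrable. Then
\begin{equation}
\E_p[\tilde A]-\psi(p)
=\int f_0\,(\ell-\tilde\ell)\,
\big\{(m-\tilde m)\tilde A-(m-\tilde m)^t\,Y\big\}\,dV .
\label{eq:bias}
\end{equation}
\end{lemma}

\subsection{The Influence Function and the Augmented Primal IPW Estimator}

The right side of \eqref{eq:bias} is of second order in the difference between
the two laws. This yields the first part of the main result.

\begin{theorem}[Nonparametric efficient influence function; BNS, Theorem~8]
\label{thm:eif}
Let $p$ be a law with $\E[A^2]<\infty$. The efficient influence function of
$\psi$ at $p$ in $\cM_{\mathrm{np}}$ is $U=A-\psi(p)$, and the efficiency bound
is $\E[U^2]$. Explicitly,
\begin{align}
U={}&\sum_{i\in\bM}\frac{\I(T=t)}{\ell_{<i}}
\bigg\{\int Y\Big(\sum_T\ell\Big)m^t_{>i}\,dV_{>i}
-\int Y\Big(\sum_T\ell\Big)m^t_{\ge i}\,dV_{\ge i}\bigg\}\nonumber\\
&+\sum_{i\in\bL\setminus\{1\}}\frac{m^t_{<i}}{m_{<i}}
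\bigg\{\int Y\ell_{>i}\,m^t_{>i}\,dV_{>i}
-\int Y\ell_{\ge i}\,m^t_{\ge i}\,dV_{\ge i}\bigg\}\nonumber\\
&+\int Y\ell_{>1}\,m^t\,dV_{>1}-\psi(p).
\label{eq:U}
\end{align}
\end{theorem}

When $p$ satisfies \eqref{eq:top}, substituting $f_i=p(V_i\mid\mpl(V_i))$ turns
\eqref{eq:U} into the formula of BNS, term for term.

For estimation, choose parametric working models for the factors in $\bL$ and in
$\bM$, with parameters $\theta$ and $\gamma$, such that each
$f_0\ell_\theta m_\gamma$ is a law. They may condition on the Markov pillows
only. Let $\cM_{\bL}$ be the set of laws whose factors in $\bL$ follow their
working model, the other factors being unrestricted, and define $\cM_{\bM}$
likewise. Write $\eta=(\theta,\gamma)$, and let $A_\eta$ be \eqref{eq:A}
computed from $\ell_\theta$ and $m_\gamma$. Given an estimator $\hat\eta$, the
equation $\Pn[A_{\hat\eta}-\psi]=0$ has the solution
\[
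\hat\psi=\Pn[A_{\hat\eta}]. \lab{augmented primal IPW}
\]
BNS assume standard regularity conditions, which we spell out as follows.
\begin{itemize}
\item[(R1)] There are an interior point $\eta^*=(\theta^*,\gamma^*)$ and a
vector $\varphi$ with entries in $\bH$ such that
$\hat\eta-\eta^*=\Pn[\varphi]+o_p(n^{-1/2})$. If a block is correctly specified,
its part of $\eta^*$ is the true value.
\item[(R2)] $\E[A_{\eta^*}^2]<\infty$. On a neighborhood of $\eta^*$, the map
$\eta\mapsto A_\eta$ is continuously differentiable and $\|\nabla A_\eta\|$ is
bounded by a fixed integrable function.
\end{itemize}
Condition (R1) is the usual behavior of maximum likelihood in a possibly
misspecified model \citep{white1982}, applied to each block separately.

\begin{theorem}[Double robustness and local efficiency; BNS, Theorem~9]
\label{thm:dr}
Assume (R1) and (R2). If $p\in\cM_{\bL}\cup\cM_{\bM}$, then $\hat\psi$ is
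consistent and $\sqrt n\{\hat\psi-\psi(p)\}$ is asymptotically normal with mean
zero. If $p\in\cM_{\bL}\cap\cM_{\bM}$, then $\hat\psi$ is regular at $p$ and
attains the efficiency bound of the union model $\cM_{\bL}\cup\cM_{\bM}$, which
equals $\E[U^2]$.
\end{theorem}

\subsubsection{Examples: The Front-Door and Back-Door Models}

In the front-door model, $(V_0,\dots,V_3)=(C,T,M,Y)$, $\bL=\{1,3\}$, and
$\bM=\{2\}$. Put $\mu=\E[Y\mid C,T,M]$ and $\xi=\sum_T f_1\mu$. Then
$A=b_1+\Delta a_2+\Delta b_3$ reads
\[
A=\int\mu f_2^t\,dM+\frac{\I(T=t)}{f_1}\Big\{\xi-\int\xi f_2^t\,dM\Big\}
+\frac{f_2^t}{f_2}\,(Y-\mu),
\]
which is the estimating function of \citet{fulcher2020}.

In the back-door model, $(V_0,V_1,V_2)=(C,T,Y)$, $\bL=\{1\}$, and $\bM=\{2\}$.
With $\pi=p(t\mid C)$ and $\mu=\E[Y\mid C,T=t]$, we get
$A=\mu+\I(T=t)(Y-\mu)/\pi$. In \eqref{eq:bias} the second term drops out because
$\sum_T(\ell-\tilde\ell)=0$. The first reduces to the familiar expression
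$\E[(\pi-\tilde\pi)(\mu-\tilde\mu)/\tilde\pi]$.

In both examples $A$ uses the density of $Y$ only through its conditional mean.
This is true in general. Whichever of $a_k$ and $b_k$ occurs in \eqref{eq:A} is
free of $f_k$, and $Y$ is integrated out of all the other terms.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Efficiency Bounds Under Independence Restrictions}
\label{sec:bounds}

Let $\cM(\G)$ be the set of laws satisfying \eqref{eq:top}. It is the
statistical model of the DAG in which each vertex $W$ has parents $\mpl(W)$. For
integrable $h$, put
\[
\Pi_W h=\E[h\mid W,\mpl(W)]-\E[h\mid\mpl(W)].
\]
We use the standard description of the tangent space of a DAG model
\citep[Lemma~1.6]{laan2003}. It is the orthogonal sum of the spaces $\Pi_W\bH$,
and the projection of $\bH$ onto it is $\sum_W\Pi_W$. Projecting \eqref{eq:A},
as BNS do, gives the following.

\begin{theorem}[Efficient influence function in $\cM(\G)$]\label{thm:restricted}
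Let $p\in\cM(\G)$ and $\E[A^2]<\infty$. Set $\beta_{V_i}=\bp$ for $i\in\bM$ and
$\beta_{V_i}=\bd$ for $i\in\bL$. For a vertex $W\in\bC$, let $\beta_W$ be either
of the two. The efficient influence function of $\psi$ at $p$ in $\cM(\G)$ is
\[
U^{\mathrm{eff}}=\sum_{W\in V}
\big\{\E[\beta_W\mid W,\mpl(W)]-\E[\beta_W\mid\mpl(W)]\big\}.
\]
\end{theorem}

This holds for every $\G$. For the graphs that BNS call \emph{mb-shielded},
$\cM(\G)$ and $U^{\mathrm{eff}}$ are the model and the formula of their
Theorem~12. That such graphs impose no equality constraints beyond
\eqref{eq:top} is their Theorem~2, which we neither use nor reprove.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{sec:conc}

The theory of augmented primal IPW follows from two features of the problem.
Each block of the likelihood supplies a weighted outcome with the same
conditional mean given the baseline variables, which gives double robustness.
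The likelihood and the target are both bilinear in the blocks, which turns
double robustness into an exact product formula for the bias and so gives the
influence function. Neither step depends on how many variables there are or on
how the two blocks interleave. Efficiency under equality constraints other than
\eqref{eq:top} requires a different projection, for which we refer to
\citet{nabi2026} and \citet{wei2026}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{Glossary of Notation}

\begin{center}
\small
\begin{tabular}{ll@{\qquad}ll}
\textbf{Symbol}&\textbf{Meaning}&\textbf{Symbol}&\textbf{Meaning}\\[2pt]
$\bL$ & Indices $i\ge1$ in the district of $T$ & $a_i,\ b_i$ & Primal and dual martingales\\
$\bM$ & The other indices $i\ge1$ & $d_i$ & $\Delta b_i-\Delta a_i$\\
$f_i$ & Density of $V_i$ given $V_{<i}$ & $A$ & Spliced estimating function\\
$\ell,\ m$ & Products of the $f_i$ over $\bL$, $\bM$ & $U$ & $A-\psi(p)$\\
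$g^t$ & $g$ evaluated at $T=t$ & $\tilde A$ & $A$ computed from $\tilde p$
\end{tabular}
\end{center}

\section{Proofs}
\label{app:proofs}

All laws have the same null sets, and identities between functions are meant
almost everywhere.

\subsection*{Lemma~\ref{lem:mart} (Common starting point)}

\begin{proof}
The density of $V_{>i}$ given $V_{\le i}$ is $\ell_{>i}\,m_{>i}$. Cancelling
common factors, and using $m_{>i}=m^t_{>i}$ when $T=t$, we have
\[
\bp\,\ell_{>i}\,m_{>i}=\frac{\I(T=t)}{\ell_{\le i}}\,Y\Big(\sum_T\ell\Big)m^t_{>i},
\qquad
\bd\,\ell_{>i}\,m_{>i}=\frac{m^t_{\le i}}{m_{\le i}}\,Y\ell_{>i}\,m^t_{>i}.
\]
For $i\ge1$, integrating over $V_{>i}$ gives \eqref{eq:ab}. For $i=0$ the
integral includes a sum over $T$, and both right sides sum over $T$ to
$Y(\sum_T\ell)\,m^t$. Hence $a_0=b_0=\int Y\ell\,m^t\,dV_{>0}$, whose mean is
$\psi(p)$. The same computation with $|Y|$ in place of $Y$ gives
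$\E|\bp|=\E|\bd|=\int|Y|f_0\,\ell\,m^t\,dV<\infty$, which justifies these
integrations.
\end{proof}

\subsection*{Lemma~\ref{lem:unbiased} (Unbiasedness when one block is correct)}

\begin{proof}
Suppose $\tilde f_i=f_i$ for all $i\in\bL$. The two laws then have the same
$\bp$, so \eqref{eq:splice} for $\tilde p$ reads
\[
\tilde A-\bp=\sum_{i\in\bL}\tilde d_i .
\]
The left side is $p$-integrable. By Fubini's theorem, we may compute its mean by
integrating against $f_k,f_{k-1},\dots,f_0$ in turn. The summand $\tilde d_i$
depends only on $V_{\le i}$, so it is unchanged until we reach $f_i$. It then
vanishes, since $\int\tilde d_i f_i\,dV_i=\int\tilde d_i\tilde f_i\,dV_i=0$. Thus
$\E_p[\tilde A]=\E_p[\bp]=\psi(p)$. If instead the factors in $\bM$ agree, apply
the same argument to $\tilde A-\bd=-\sum_{i\in\bM}\tilde d_i$.
\end{proof}

\subsection*{Lemma~\ref{lem:bias} (Product form of the bias)}

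\begin{proof}
Consider the bilinear form $B(u,w)=\int f_0\,u\,(w\tilde A-w^tY)\,dV$. For
$u\in\{\ell,\tilde\ell\}$ and $w\in\{m,\tilde m\}$, it is the bias of $\tilde A$
under the law $f_0uw$. Lemma~\ref{lem:unbiased} gives
$B(\tilde\ell,m)=B(\ell,\tilde m)=B(\tilde\ell,\tilde m)=0$. Therefore
$B(\ell,m)=B(\ell-\tilde\ell,\,m-\tilde m)$, which is \eqref{eq:bias}.
\end{proof}

\subsection*{Theorem~\ref{thm:eif} (Nonparametric efficient influence function)}

\begin{proof}
Let $p_\eps$ be a regular submodel with score $S$. Apply Lemma~\ref{lem:bias}
with $p_\eps$ as the true law and $p$ as the working law:
\begin{equation}
\psi(p_\eps)=\int A\,p_\eps\,dV
-\int f_{\eps,0}\,(\ell_\eps-\ell)\big\{(m_\eps-m)A-(m_\eps-m)^t\,Y\big\}\,dV.
\label{eq:expand}
\end{equation}
At $\eps=0$ the first integral has derivative $\E[AS]=\E[US]$. The second has
derivative zero, because its integrand has two factors that vanish there.

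We check these steps directly for a bounded tilt. Here
\begin{equation}
\frac{f_{\eps,i}}{f_i}
=\frac{1+\eps\,\E[S\mid V_{\le i}]}{1+\eps\,\E[S\mid V_{<i}]}=1+O(\eps)
\label{eq:tilt}
\end{equation}
uniformly in $V$, where $V_{<0}$ is empty. The hypotheses of
Lemma~\ref{lem:bias} therefore hold for small $\eps$. The first integral in
\eqref{eq:expand} is exactly $\psi(p)+\eps\,\E[US]$, and the second is bounded
in absolute value by $O(\eps^2)\,\E[|A|+|\bd|]$.

Thus $U\in\bH$ is a gradient. The scores of bounded tilts are dense in $\bH$, so
the tangent space is $\bH$ and $U$ is the efficient influence function.

It remains to read \eqref{eq:U} off \eqref{eq:ab}. For $i\in\bM$ we have $i\ge2$
and $\ell_{\le i}=\ell_{<i}$, so the $i$th summand in \eqref{eq:U} is
$\Delta a_i$. For $i\in\bL\setminus\{1\}$ we have $m_{\le i}=m_{<i}$, so the
$i$th summand is $\Delta b_i$. The last integral is $b_1=b_0+\Delta b_1$.
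\end{proof}

\subsection*{Theorem~\ref{thm:dr} (Double robustness and local efficiency)}

\begin{proof}
Let $g(\eta)=\E[A_\eta]$. By (R2), $g$ is continuously differentiable near
$\eta^*$, and the uniform law of large numbers gives
$\Pn[\nabla A_\eta]\to\nabla g(\eta)$ uniformly on a closed ball around
$\eta^*$. The mean value theorem and (R1) then yield
\begin{equation}
\hat\psi=\Pn\big[A_{\eta^*}+\nabla g(\eta^*)^{\top}\varphi\big]+o_p(n^{-1/2}).
\label{eq:linear}
\end{equation}
If $p\in\cM_{\bL}\cup\cM_{\bM}$, then $g(\eta^*)=\psi(p)$ by
Lemma~\ref{lem:unbiased}. Consistency and asymptotic normality follow from the
central limit theorem.

Now let $p\in\cM_{\bL}\cap\cM_{\bM}$, so that $A_{\eta^*}=A$. By
Lemma~\ref{lem:unbiased}, $g(\theta^*,\gamma)=g(\theta,\gamma^*)=\psi(p)$ for all
nearby $\theta$ and $\gamma$. Hence $\nabla g(\eta^*)=0$, and \eqref{eq:linear}
shows that $\hat\psi$ is asymptotically linear with influence function $U$.

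By Theorem~\ref{thm:eif}, $U$ is a gradient in the union model, so we need only
show that the tangent space of that model at $p$ is $\bH$. Let $h\in\bH$ be
bounded, and put $S_i=\E[h\mid V_{\le i}]-\E[h\mid V_{<i}]$ for $0\le i\le k$. By
\eqref{eq:tilt}, the tilt with score $S_i$ changes only $f_i$. It leaves at
least one block intact, and so stays in the union model. The tangent space thus
contains $\sum_iS_i=h$, and such functions $h$ are dense in $\bH$.
\end{proof}

\subsection*{Theorem~\ref{thm:restricted} (Efficient influence function in $\cM(\G)$)}

\begin{proof}
For a vertex $Z$, let
$D_Zh=\E[h\mid\{\preceq Z\}]-\E[h\mid\{\prec Z\}]$, where $\prec$ is the
topological order. If $Z\succ W$, then $\Pi_WD_Zh=0$ by the tower property. If
$Z\prec W$, then $D_Zh$ is a function of the predecessors of $W$. By
\eqref{eq:top} these are independent of $W$ given $\mpl(W)$, so again
$\Pi_WD_Zh=0$.

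Since $a_0=b_0$, the terms $D_Z\beta_Z$ with $Z\in\bC$ do not depend on the
choice of $\beta_Z$, and they sum to $b_0-\psi(p)$. So \eqref{eq:A} says that
$U=\sum_ZD_Z\beta_Z$. We also have $\beta_W=\psi(p)+\sum_ZD_Z\beta_W$. Applying
$\Pi_W$ to these two sums gives
\[
\Pi_WU=\Pi_WD_W\beta_W=\Pi_W\beta_W .
\]
The projection of the gradient $U$ onto the tangent space is therefore
$\sum_W\Pi_W\beta_W$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
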